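# An Exact Method for Logistic QRE Selection in Rational Two-Player Games via Generic Trembles, and an Obstruction for Three Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perturbed variant of logistic quantal response equilibrium (QRE) defines a path whose limit points are normal-form perfect. Existing results neither identify these points in degenerate games nor say when the path may be stopped. We settle both questions for all two-player and polymatrix games with rational data, provided that the tremble avoids a closed null set. Near the end of the path, the QREs correspond one-to-one to those equilibria of the trembling game that have least relative entropy in their payoff-equivalence classes. Their number is odd, and their limits are algebraic over the tremble. If the tremble is also rational, a finite algorithm returns the selected limit exactly.

Neither the restriction on the game nor that on the tremble can be dropped. Under a uniform prior, three-player games realize every number in $(0,1)$ definable in the real exponential field as a limiting probability, whatever the tremble. Two-player games do the same when the tremble is uniform or absent. In both cases, an algorithm can approximate a selected equilibrium if and only if the theory of that field is decidable. Finally, for any number of players, a generic payoff perturbation of intermediate size yields a modified path with a perfect limit that is algebraic and exactly computable for rational data.

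## 1. Introduction

Normal-form perfection [1] removes equilibria that cannot survive small mistakes, but it often leaves many candidates. Logistic QRE offers a way to choose among equilibria: start from a prior, let the players become more precise, and follow the resulting path [2,3]. McKelvey and Palfrey [2] showed that this selects a unique equilibrium for almost all normal-form payoffs. The normal form of a game tree, however, usually has repeated payoffs and can have continua of equilibria.

Cao et al. [4] added trembles to logistic QRE so that all limit points are perfect. Hou et al. [5] carried this variant to the sequence form, extending a zero-sum construction of Ling et al. [6]. They obtained a smooth path after an auxiliary perturbation and traced it until its parameter fell below $10^{-4}$. Their results do not describe which perfect equilibria can arise, and they do not guarantee that the last computed point is near the limit.

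More is known for paths defined by polynomial equations. Schanuel et al. [7] analyzed the logarithmic tracing procedure by semialgebraic geometry, and Blume and Zame [8] applied that theory to refinements. For two players, von Stengel et al. [9] reach a perfect equilibrium exactly along a piecewise linear path. Goldberg et al. [10] proved that several such selections are PSPACE-complete. Kontogiannis et al. [11] classified the problem of finding an equilibrium of positive index, a property that logistic selection has in generic games. Entropy makes the path transcendental, and descriptions of its limit have relied on genericity or convexity. For example, entropy regularization of a linear program selects the optimal solution of largest entropy [12], and regularization combined with trembles yields perfect equilibria in zero-sum games [13].

This paper identifies the limit without assuming generic or zero-sum payoffs. Payoffs, chance probabilities, the prior and the tremble size are rational throughout. There are three results.

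First, in every two-player or polymatrix game, a generic tremble makes the end of the QRE correspondence algebraic, up to an error smaller than every power of the path parameter. We describe all of its branches and give a stopping rule that returns the selected equilibrium exactly when the tremble is rational (Theorem 2). No auxiliary perturbation is required.

Second, this fails for three players under every tremble, and for two players under the uniform tremble or none. With a uniform prior, the possible limiting probabilities in $(0,1)$ include all numbers definable in the real exponential field (Theorem 3). Approximating a selected equilibrium is then equivalent to Tarski's problem of deciding the theory of that field (Theorem 4). That theory is known to be decidable only under hypotheses such as Schanuel's conjecture [14,15].

Third, for any number of players, changing one term in the system of [5] restores an algebraic and computable selection for generic values of that term (Theorem 5).

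We claim no bounds on running time. The proofs use Birch's description of entropy minimizers [16], Harsanyi's application of Sard's theorem [17], arithmetic gadgets in the tradition of [18,19], and the Newton certificates of Macintyre and Wilkie [14].

Section 2 states the selection problem. Section 3 characterizes limits of logistic QREs, and Section 4 derives the exact method. Section 5 establishes the obstruction, Section 6 presents the modified path, and Section 7 concludes.

## 2. Preliminaries and the Selection Problem

### 2.1. Game Representations and the Logistic QRE Variant

Let $\Gamma$ be a finite $n$-player extensive-form game with perfect recall. Normal-form games are a special case.

**Table 1.** Notation

| Symbol | Explanation |
|---|---|
| $S^i$, $S$ | Reduced pure strategies of player $i$, and their disjoint union |
| $\Xi$, $\Xi_{++}$ | Mixed and completely mixed profiles, as subsets of $\mathbb R^S$ |
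| $U(\sigma)\in\mathbb R^S$ | Vector of expected payoffs $u^i(s^i,\sigma^{-i})$ |
| $\mathcal C$ | Vectors in $\mathbb R^S$ that are constant on each $S^i$ |
| $\sigma^0,\eta\in\Xi_{++}$ | Prior and tremble |
| $\Sigma(\sigma)$ | Block-diagonal matrix with blocks $\operatorname{diag}(\sigma^i)-\sigma^i(\sigma^i)^\top$ |
| $\Vert\cdot\Vert$ | Maximum norm, or the induced operator norm |

The game is *polymatrix* if $U$ is affine on $\Xi$. Every two-player game is polymatrix. Derivatives in $\sigma$ are taken on the affine hull of $\Xi$, whose tangent space is $\mathcal C^\perp$.

The logistic response to $v\in\mathbb R^S$ is
$$L(v)(s)=\frac{\sigma^0(s)e^{v(s)}}{\sum_{s'\in S^i}\sigma^0(s')e^{v(s')}},\qquad s\in S^i.$$
It is unchanged by adding an element of $\mathcal C$ to $v$, and its derivative is $\Sigma(L(v))$. For $\varepsilon_0\in[0,1)$ and $t\in(0,1]$, put
$$\tau=\varepsilon_0t,\qquad \pi_t(\sigma)=(1-\tau)\sigma+\tau\eta,\qquad \lambda(t)=e^{1/t-1}-1.$$
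The variant of [4,5] is the equation
$$\sigma=L\big(\lambda(t)\,U(\pi_t(\sigma))\big).\tag{1}$$
The perturbation vector of [5] is $\varepsilon_0\eta$. With $\varepsilon_0=0$ and a uniform prior, (1) is standard logistic QRE. A solution is *nonsingular* if the derivative of the equation in $\sigma$ is invertible there.

**Definition 1.** The *principal component* is the connected component of the solution set in $\Xi\times(0,1]$ that contains $(\sigma^0,1)$. A *selected equilibrium* is a limit of profiles on this component along a sequence $t\to0$. A *selection algorithm* receives rational $\Gamma,\sigma^0,\varepsilon_0,\eta$ and a rational $\delta>0$. It may run forever, but if it halts, it returns a profile within $\delta$ of a selected equilibrium.

The principal component reaches every level $t$ by Browder's theorem [20], so selected equilibria exist.

### 2.2. Semialgebraic Sets and the Real Exponential Field

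Let $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$, and let $T_{\exp}$ be its first-order theory. An *exponential polynomial* is an element of $\mathbb Z[X_1,\dots,X_l,e^{X_1},\dots,e^{X_l}]$. A *definable number* is one defined in $\mathbb R_{\exp}$ without parameters. We use the following results.

**(F1)** [21] Semialgebraic sets are closed under first-order definitions, and Tarski's algorithm decides first-order statements with rational coefficients. A point defined in this way from given parameters is algebraic over them. A bounded semialgebraic function of $t$ converges as $t\to0^+$, with error $O(t^r)$ for some $r>0$.

**(F2)** [22,23] The structure $\mathbb R_{\exp}$ is o-minimal. Thus definable sets decompose into finitely many connected cells defined over the same parameters. Definable functions of one variable are piecewise continuous, and definable null sets have null closure.

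**(F3)** [22] Every set definable without parameters is a projection of the zero set of an exponential polynomial. If an exponential polynomial in $l$ variables has a real zero, then it vanishes at a nonsingular common zero of $l$ exponential polynomials in those variables [22, Theorem 5.1].

**(F4)** [14] The theory $T_{\exp}$ is axiomatized by a recursive set of sentences together with its existential sentences. Hence it is decidable if the exponential polynomials with a real zero can be effectively enumerated.

## 3. An Algebraic Characterization of Limiting Logistic QREs

Fix a subspace $\mathcal V\subseteq\mathbb R^S$ that contains $\mathcal C$ and has a rational basis. It will contain all payoff vectors under consideration. Two profiles are *equivalent* if their difference is orthogonal to $\mathcal V$.

**Definition 2.** A profile is *canonical* if it minimizes $\sum_s\sigma(s)\ln(\sigma(s)/\sigma^0(s))$ in its equivalence class. The set of canonical profiles is $X$.

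Hou et al. [5, Lemma 2] recover a QRE from its realization plan. Definition 2 applies the same idea to payoff equivalence.

Let $T\subseteq S$ meet every $S^i$. Write $[v]_T$ for the class of $v|_T$ in $\mathbb R^T/\mathcal C|_T$, and set
$$V_T=\{[v]_T:v\in\mathcal V\},\qquad d_T=\dim V_T,\qquad \ell_T(\sigma)=[\ln(\sigma/\sigma^0)]_T.$$
Let $X_T$ be the set of profiles with support $T$ and $\ell_T(\sigma)\in V_T$. Part (a) of the next lemma is essentially Birch's theorem [16].

**Lemma 1.**

(a) $X$ is the closure of $L(\mathcal V)$ and is semialgebraic.

(b) $X_T$ is a semialgebraic manifold of dimension $d_T$. At $\sigma\in X_T$, the matrix $\Sigma(\sigma)$ induces an isomorphism from $V_T$ to the tangent space.

(c) If $\sigma\in X$ has support $T$, then $\sigma\in X_T$, and $d_{T'}>d_T$ for every $T'\supsetneq T$.

*Proof.* The map $\ell_T$ is a diffeomorphism from the profiles with support $T$ onto $\mathbb R^T/\mathcal C|_T$. Its inverse is the logistic response restricted to $T$, whose derivative is $\Sigma$. The condition $\ell_T(\sigma)\in V_T$ says that $\prod_{s\in T}(\sigma(s)/\sigma^0(s))^{a(s)}=1$ for each $a$ in an integer basis of $(\mathcal V|_T)^\perp$. This proves (b).

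Equivalence classes are fibres of a linear map on a polytope, so they vary continuously. By strict convexity, the map sending a profile to the minimizer in its class is a continuous retraction onto $X$. It sends interior profiles to interior profiles, because entropy has infinite slope at the boundary. In the interior, the optimality condition is $\ln(\sigma/\sigma^0)\in\mathcal V$. Hence $X$ is the closure of $X_S=L(\mathcal V)$, which proves (a).

For (c), take $\sigma_k\in L(\mathcal V)$ tending to $\sigma$. The vectors $\ln(\sigma_k/\sigma^0)\in\mathcal V$ converge on $T$, so $\sigma\in X_T$. Since $d_T=\dim\mathcal V|_T-n$, equality $d_{T'}=d_T$ would make the restriction $\mathcal V|_{T'}\to\mathcal V|_T$ injective. The vectors would then converge on $T'$, although they tend to $-\infty$ outside $T$. ∎

Let $F:\Xi\to\mathcal V$ be a polynomial map. The *regret* of $s\in S^i$ is
$$\Delta_s(\sigma)=\max_{s'\in S^i}F(\sigma)(s')-F(\sigma)(s).$$
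A profile is an *equilibrium of $F$* if every strategy in its support has zero regret. Let $E(F)$ be the set of canonical equilibria.

We call $F$ *regular* if, for all $T\subseteq T'$, zero is a regular value of
$$X_T\to V_{T'},\qquad \sigma\mapsto[F(\sigma)]_{T'}.$$
This is a semialgebraic condition on the coefficients of $F$.

**Lemma 2.** The map $F+b$ is regular for almost every $b\in\mathcal V$. If $F$ is regular, then $E(F)$ is finite. Moreover, at each $\sigma^*\in E(F)$ with support $T$, strategies outside $T$ have positive regret, and $[F]_T:X_T\to V_T$ is a local diffeomorphism.

*Proof.* The first assertion follows from Sard's theorem, since $b\mapsto[b]_{T'}$ maps $\mathcal V$ onto $V_{T'}$.

Let $T'$ be the set of strategies with zero regret at $\sigma^*$. Then $[F(\sigma^*)]_{T'}=0$, so regularity gives $d_T\ge d_{T'}$. Lemma 1(c) forces $T'=T$. A submersion between manifolds of equal dimension is a local diffeomorphism. Each set $E(F)\cap X_T$ is therefore discrete and semialgebraic, hence finite. ∎

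We next compare $E(F)$ with the solutions of
$$\sigma=L(\lambda F(\sigma)).\tag{2}$$
The key step is to enclose these solutions in a semialgebraic set that is tight enough to control the Jacobian. Put $D=|S|$ and
$$R_\lambda(F)=\Big\{\sigma\in X:\ \sigma(s)\big(\lambda\Delta_s(\sigma)\big)^D\le \frac{D!}{\min\sigma^0}\ \text{ for all }s\Big\}.$$
Every solution of (2) lies in $R_\lambda(F)$, because $\sigma(s)\le e^{-\lambda\Delta_s}/\min\sigma^0$ and $x^De^{-x}\le D!$ for $x\ge0$. The Jacobian determinant at a solution is the polynomial
$$J_\lambda(\sigma)=\det\big(I-\lambda\Sigma(\sigma)F'(\sigma)\big),$$
computed on $\mathcal C^\perp$.

Call $\Lambda>0$ a *threshold for $(F,\delta)$* if, for all $\lambda\ge\Lambda$, every $\sigma\in R_\lambda(F)$ has $J_\lambda(\sigma)\ne0$ and lies at distance less than $\delta$ from $E(F)$. This condition is also semialgebraic.

**Theorem 1.** Let $F$ be regular, and let $\delta>0$ be such that distinct points of $E(F)$ are more than $2\delta$ apart. Then a threshold exists. If $\Lambda$ is any threshold and $\lambda\ge\Lambda$, then (2) has exactly one solution within $\delta$ of each point of $E(F)$, and no others. All these solutions are nonsingular.

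*Proof.* *Existence of a threshold.* Take $\lambda_k\to\infty$ and $\sigma_k\in R_{\lambda_k}(F)$ with $\sigma_k\to\sigma^*$. By compactness, it suffices to show that $\sigma^*\in E(F)$ and that $J_{\lambda_k}(\sigma_k)\ne0$ for large $k$. The first claim follows from the definition of $R_\lambda$. Let $T$ be the support of $\sigma^*$, and put $d=d_T$. Lemma 2 gives $\sigma_k(s)=O(\lambda_k^{-D})$ for $s\notin T$.

Expand $J_\lambda(\sigma)=\sum_{j=0}^{D-n}(-\lambda)^j\chi_j(\sigma)$, where $\chi_j$ is the sum of the principal minors of order $j$ of $\Sigma F'$. Let $\hat\sigma_k$ be $\sigma_k$ restricted to $T$ and renormalized. The vector $\Sigma(\hat\sigma_k)v$ depends only on $[v]_T$, and $F'$ takes values in $\mathcal V$. Hence $\Sigma(\hat\sigma_k)F'(\sigma_k)$ has rank at most $d$, and
$$\chi_j(\sigma_k)=O(\lambda_k^{-D})\qquad(j>d).$$
At $\sigma^*$ we have $\Sigma F'=\iota\circ[F']_T$, where $\iota$ is the isomorphism of Lemma 1(b). Thus $\chi_d(\sigma^*)=\det([F']_T\circ\iota)$, which is nonzero by Lemma 2. (For $d=0$ it equals $1$.) Consequently
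$$J_{\lambda_k}(\sigma_k)=(-\lambda_k)^d\big(\chi_d(\sigma^*)+o(1)\big)\ne0.$$

*Local count for large $\lambda$.* Fix $\sigma^*\in E(F)$ with support $T$, choose $s_i\in T\cap S^i$, and put $\kappa=1/\lambda$. Write $\ell_T=\ell'+\ell''$, with $\ell'$ in $V_T$ and $\ell''$ in a fixed complement of $V_T$. Near $\sigma^*$, equation (2) is equivalent to
$$\begin{aligned}
&\sigma(s)=\sigma(s_i)\frac{\sigma^0(s)}{\sigma^0(s_i)}\exp\frac{F(\sigma)(s)-F(\sigma)(s_i)}{\kappa},\qquad s\in S^i\setminus T,\\
&\ell''(\sigma)=0,\\
&[F(\sigma)]_T=\kappa\,\ell'(\sigma).
\end{aligned}$$
The numerators in the exponents are negative and bounded away from zero. The system therefore extends smoothly to $\kappa\le0$ when the exponentials are replaced there by zero.

At $\kappa=0$, the first two groups of equations cut out $X_T$ transversally. The third is nonsingular on $X_T$ by Lemma 2. The implicit function theorem gives exactly one solution in a fixed neighbourhood of $\sigma^*$ for all small $\kappa>0$.

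*Continuation.* Over $[\Lambda,\infty)$ all solutions are nonsingular, so by compactness they form finitely many disjoint continuous graphs. Each graph stays in one of the disjoint $\delta$-balls around $E(F)$, and the first step shows that it converges to the centre. By the local count, each centre receives exactly one graph. ∎

## 4. An Exact Selection Method from a Generic Tremble

In (1), the payoff map varies together with the precision. To cover Section 6 as well, we allow one further parameter. Assume $\varepsilon_0>0$. Let $F_{t,\beta}:\Xi\to\mathcal V$ be polynomial in $(\sigma,t,\beta)$, with $F_{t,0}=U\circ\pi_t$. Put $\beta(t)=e^{-1/\sqrt t}$, and consider
$$G(\sigma,t):=\sigma-L\big(\lambda(t)F_{t,\beta(t)}(\sigma)\big)=0.\tag{3}$$
When $F$ does not depend on $\beta$, this is (1). We use two conditions.

- **(G1)** $F_{t,\beta}$ is regular for almost every $(t,\beta)\in(0,1)^2$.
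- **(G2)** Zero is a regular value of $G$ on $\Xi_{++}\times(0,1)$.

A condition on $(t,\beta,\lambda)$ holds *eventually* if it holds for all small $t>0$, all small $\beta>0$ and all large $\lambda$. Each bound may depend on the preceding variables. The next lemma is proved in Appendix A.

**Lemma 3.** If a semialgebraic condition holds eventually, there is an integer $M\ge1$ such that it holds whenever
$$0<t\le1/M,\qquad 0<\beta\le t^M,\qquad \lambda\ge\beta^{-M}.\tag{4}$$
The triple $(t,\beta(t),\lambda(t))$ satisfies (4) for $0<t\le(4M)^{-4}$.

**Lemma 4.** Assume (G1). Eventually, $E(F_{t,\beta})$ consists of a fixed number $m$ of points $e_j(t,\beta)$, semialgebraic in $(t,\beta)$. Put
$$e_j(t)=\lim_{\beta\to0}e_j(t,\beta),\qquad e_j^*=\lim_{t\to0}e_j(t).$$
For small $t$, equation (3) has exactly $m$ solutions $\sigma_j(t)$. They are nonsingular, depend smoothly on $t$, and satisfy
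$$\|\sigma_j(t)-e_j(t)\|=O(t^k)\ \text{ for every }k,\qquad \|\sigma_j(t)-e_j^*\|=O(t^r)\ \text{ for some }r>0.$$
Each $e_j^*$ is normal-form perfect and algebraic over the coefficients of $F$.

*Proof.* The irregular parameters form a null semialgebraic set. For all but finitely many $t$, it contains only finitely many $\beta$. Hence $F_{t,\beta}$ is eventually regular. Finite fibres of a semialgebraic family have bounded size, so $|E(F_{t,\beta})|$ is eventually a constant $m$. List the points lexicographically. The limits exist by (F1), and $e_j^*$ is algebraic over the coefficients.

Fix $k$. Let $\delta(t,\beta)$ be the smaller of $t^k$ and one third of the least distance between distinct points $e_j(t,\beta)$. By Theorem 1, the following semialgebraic condition holds eventually: $F_{t,\beta}$ is regular with $m$ canonical equilibria, $\|e_j(t,\beta)-e_j(t)\|\le t^k$ for all $j$, and $\lambda$ is a threshold for $(F_{t,\beta},\delta(t,\beta))$.

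By Lemma 3, this condition holds at $(t,\beta(t),\lambda(t))$ for small $t$. Theorem 1 then gives exactly $m$ solutions, all nonsingular. Let $\sigma_j(t)$ be the one nearest $e_j(t,\beta(t))$. Then $\|\sigma_j(t)-e_j(t)\|\le2t^k$, and (F1) gives the rate of convergence to $e_j^*$. By (F2), $\sigma_j$ is continuous for small $t$, and so it is smooth by the implicit function theorem.

Finally, $e_j(t)$ is an equilibrium of $U\circ\pi_t$. The completely mixed profile $\pi_t(e_j(t))$ therefore gives probability at most $\tau$ to every strategy that is not a best reply to it. These profiles converge to $e_j^*$, which proves perfection. ∎

**Lemma 5.** Under (G1) and (G2), $m$ is odd, and the principal component of (3) is a smooth path that ends in one branch $\sigma_j$. For rational coefficients, there is an algorithm that halts whenever (G1) and (G2) hold. Whenever it halts, the selected equilibrium is unique and the algorithm returns it exactly.

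*Proof.* Assume (G1), and put $E^*=\{e_1^*,\dots,e_m^*\}$. Choose a rational $\delta_0>0$ such that distinct points of $E^*$ are more than $4\delta_0$ apart. By Theorem 1, the condition
$$\text{every }\sigma\in R_\lambda(F_{t,\beta})\text{ has }J_\lambda(\sigma)\ne0\text{ and }\operatorname{dist}(\sigma,E^*)<\delta_0\tag{5}$$
holds eventually. Take $M$ such that (4) implies (5), and put $t_0=(4M)^{-4}$. Over $(0,t_0]$, the solutions form $m$ disjoint smooth graphs. Each stays within $\delta_0$ of one point of $E^*$ and converges to it.

Let $W$ be the vector of signed maximal minors of the Jacobian of $G$ in $(\sigma,t)$. It lies in the kernel of that Jacobian, and its $t$-component at a solution is $\pm J_\lambda$. At $t=1$, the only solution is $\sigma^0$, and $J_0=1$. Orient $W$ so that $t$ decreases there.

Consider the trajectory of the field $tW/(1+\|W\|_2^2)$ from $(\sigma^0,1)$. It consists of solutions and never meets a zero of $W$. It cannot return to $t=1$, where the field points downward. Since $|\dot t|\le t$, it exists for all positive times.

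If this trajectory reaches $t_0$, it descends one of the $m$ graphs toward $t=0$, because $\dot t$ does not vanish on them. It is then open and closed in the solution set, so it is the principal component.

Under (G2), the solutions over $[t_0,1]$ form a compact one-dimensional manifold. Its boundary consists of $(\sigma^0,1)$ and the $m$ solutions at $t_0$. Thus $m$ is odd, and the trajectory does reach $t_0$.

For rational coefficients, proceed as follows.

1. Test (G1), which says that a semialgebraic set has empty interior. If it fails, run forever.
2. Compute $E^*$ and $\delta_0$. Search for an $M$ such that (4) implies (5).
3. Approximate the trajectory at successive integer times, with increasing accuracy, until $t<t_0$ is certified.
4. Approximate the profile at that time within $\delta_0/2$, and return the nearest point of $E^*$.

Steps 1 and 2 use Tarski's algorithm. Step 3 is effective because trajectories of computable, effectively locally Lipschitz vector fields are computable [24]. The preceding paragraphs give correctness, and termination under (G1) and (G2). ∎

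For a polymatrix game, take
$$\mathcal V=\mathcal C+\operatorname{span}U(\Xi).$$
Two profiles are now equivalent if they give the same value of $\sum_iu^i(\sigma^i,\hat\sigma^{-i})$ for every $\hat\sigma\in\Xi$.

For two players, this has a simpler meaning at an equilibrium of $U\circ\pi_t$. Passing to an equivalent profile changes one player's payoff by a constant and the other's by its negative, whatever $\hat\sigma$ is. Both players are best replying to some profile, so the constant is zero. Thus an equilibrium is canonical exactly when *each player uses the strategy of least relative entropy among those giving that player the same payoff against every opposing strategy*.

**Theorem 2.** Let $\Gamma$ be a two-player or polymatrix game with rational data, and let $\varepsilon_0>0$. There is an open set $\Omega\subseteq\Xi_{++}$ of full measure such that the following hold for every $\eta\in\Omega$.

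(a) For small $t$, the canonical equilibria of $U\circ\pi_t$ form an odd number $m$ of semialgebraic curves $e_j(t)$. Equation (1) has exactly $m$ solutions $\sigma_j(t)$, and $\|\sigma_j(t)-e_j(t)\|=O(t^k)$ for every $k$.

(b) Each $\sigma_j(t)$ converges, at rate $O(t^r)$ for some $r>0$, to a normal-form perfect equilibrium whose coordinates are algebraic over $\mathbb Q(\eta)$.

(c) The principal component is a smooth path that ends in one of these branches. In particular, the selected equilibrium is unique.

Moreover, one selection algorithm for all such games halts whenever $\eta\in\Omega$ is rational, and it computes the selected equilibrium exactly.

*Proof.* Take $F_{t,\beta}=U\circ\pi_t$. Extend $U$ linearly to $\operatorname{span}\Xi$. Then
$$F_{t,\beta}=(1-\tau)\big(U+U(b)\big),\qquad b=\frac{\tau}{1-\tau}\,\eta.$$
The map $(t,\eta)\mapsto b$ is a diffeomorphism from $(0,1)\times\Xi_{++}$ onto an open subset of $\operatorname{span}\Xi$. Also, $U$ maps $\operatorname{span}\Xi$ onto $\mathcal V/\mathcal C$. Regularity is unaffected by positive scaling or by adding an element of $\mathcal C$. Lemma 2 and Fubini's theorem therefore give (G1) for almost every $\eta$.

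Given $\dot\sigma\in\mathcal C^\perp$, take $\dot\eta=-(1-\tau)\dot\sigma/\tau$. This variation leaves $\pi_t(\sigma)$ unchanged, so the derivative of $G$ along it is $\dot\sigma$. Thus $G$ is a submersion in $(\sigma,\eta)$, and the transversality theorem gives (G2) for almost every $\eta$.

The trembles for which either condition fails form a definable null set. Its closure is null by (F2). Let $\Omega$ be the complement of that closure, and apply Lemmas 4 and 5. ∎

**Example 1.** Player 1 chooses $(a_1,a_2)\in\{0,1\}^2$, and player 2 chooses one of three actions. The corresponding payoff pairs are
$$(a_1+a_2,\ 0),\qquad(-a_1,\ a_1a_2-\tfrac12),\qquad(-a_2,\ a_1-a_2).$$
There is a segment of equilibria in which player 2 mixes uniformly, $\sigma^1(1,1)=1/2$, and $\sigma^1(1,0)=\sigma^1(0,1)$. Under the uniform prior, its canonical point makes $a_1$ and $a_2$ independent, each with mean $1/\sqrt2$. The equations defining this point are nonsingular, so it persists under small trembles and is one of the limits in Theorem 2. Thus "algebraic" cannot be replaced by "rational".

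## 5. An Obstruction via the Real Exponential Field

We first solve exponential equations with networks of binary logistic choices. We then embed these networks in games.

### 5.1. Stable Networks

A *network* assigns to each of its variables $x_j$ a polynomial $P_j\in\mathbb Q[w,x]$ without constant term. Here $w$ is an external input. A pair $(\lambda,w)$ is *admissible* if $\lambda>0$ and $\tanh\lambda\le w\le1$. Put
$$\mathsf T(x)=\tanh(\lambda P(w,x)),$$
coordinatewise. All variables range over $[-1,1]$.

The network is *stable* if there is a $K$ such that, for every admissible pair, $\mathsf T$ has a fixed point $\bar x=\bar x(\lambda,w)$ with
$$\max\{\|x-\bar x\|,\|x'-\bar x\|\}\le(2+\lambda)^K\max\{\|x-\mathsf T(x')\|,\|x'-\mathsf T(x)\|\}\tag{6}$$
for all $x,x'$. The empty network is stable. Appendix B proves the following extension rules.

**Lemma 6.** A stable network remains stable under either extension below.

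(a) Add a variable whose polynomial involves only $w$ and old variables.

(b) Add vectors $z,v$ with $P_z=v$, and possibly further variables $b_1,\dots,b_l$, subject to three conditions.

- Among new variables, $P_{b_j}$ involves only $z,b_1,\dots,b_{j-1}$, and $P_v$ does not involve $v$.
- The new variables can be given two colours so that no polynomial of a new variable involves a new variable of its own colour.
- With old variables fixed at $\bar x$ and the $b_j$ eliminated, $\lambda P_v=\mu(\Phi(z)-z)$. Here $\mu>0$, the map $\Phi$ is 1-Lipschitz, and both may depend on $(\lambda,w)$.

At the fixed point in (b), the numbers $z_j$, $v_j$ and $\Phi_j(z)-z_j$ have the same sign. If also $\lambda\ge2$, $\mu\ge1/4$ and $\|\Phi(z)\|\le3/4$, then $\|z-\Phi(z)\|\le8/\lambda$.

Substitute $X_j=2\xi_j$ and $e^{X_j}=(1+y_j)/(1-y_j)$, where $y_j=\tanh\xi_j$. After clearing positive denominators, an exponential polynomial becomes a polynomial in $(\xi,\tanh\xi)$. Zeros and nonsingular zeros are preserved.

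For $f\in\mathbb Q[\xi,y]^l$ with $\xi,y\in\mathbb R^l$, put $\Psi(\xi,y)=(f(\xi,y),\,y-\tanh\xi)$. A *certificate* consists of $f$, a rational vector $a$, a rational $\delta>0$ and an invertible rational matrix $A$ such that
$$H(z)=z-\delta^{-1}A\,\Psi(a+\delta z)$$
satisfies $\|H(0)\|<1/4$ and $\|H'\|<1/4$ on $[-1,1]^{2l}$.

Then $H$ is a contraction with $\|H\|\le1/2$. Its fixed point $z^*$ gives a zero $(\xi^*,y^*)=a+\delta z^*$ of $\Psi$, called the *certified point*. Certificates can be effectively enumerated, since they are specified by strict inequalities on compact boxes. Every nonsingular zero has one: take $A$ near the inverse Jacobian, then $\delta$ small, and then $a$ sufficiently near the zero.

**Lemma 7.** From a certificate and $g\in\mathbb Q[\xi,y]$, one can compute a stable network with variables $h_1$ and $\omega$ such that, as $\lambda\to\infty$,
$$\bar h_1\to\tanh\xi_1^*,\qquad \bar\omega\to\begin{cases}0&\text{if }g(\xi^*,y^*)=0,\\1&\text{otherwise,}\end{cases}$$
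uniformly in admissible $w$.

*Proof.* We omit bars on fixed-point values.

*A signal asymptotic to $1/\lambda$.* Introduce, in order,
$$P_{z_1}=r,\quad P_r=w/2-z_1;\qquad P_q=r^2;\qquad P_{z_2}=r_2,\quad P_{r_2}=r/4-qz_2.$$
The first pair is an extension of type (b), with $\mu=\lambda$ and $\Phi=w/2$. With $c=\operatorname{artanh}(1/2)$, Lemma 6 gives
$$0<\lambda r=\operatorname{artanh}z_1<c,\qquad \lambda r=c+O(1/\lambda).$$
Hence $q>0$ and $\lambda q=c^2+O(1/\lambda)$.

The last pair is of type (b), with $\mu=\lambda q$ and $\Phi=r/(4q)$. Since $c^2>1/4$ and $1/(4c)<1/2$, we obtain $z_2>0$ and $z_2=1/(4c)+O(1/\lambda)$. Put $\rho=4z_2r$, and from now on write $\mu=\lambda\rho$. Then
$$0<\mu<3,\qquad \mu=1+O(1/\lambda).$$

Define $\psi(x)=\rho^{-1}\tanh(\mu\rho\tanh(\mu x))$. We have $|\psi|\le3$ and $|\psi'|\le9$. For large $\lambda$, uniformly on $\mathbb R$,
$$\psi(x)=\mu\tanh(\mu x)+O(\rho^2),\qquad \psi'(x)=\mu^2\tanh'(\mu x)+O(\rho^2).$$
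The functions $x\tanh'(x)$ and $x\tanh''(x)$ are bounded. Hence there is an integer $C_0$ such that, for every admissible pair,
$$|\psi-\tanh|\le C_0/\lambda,\qquad|\psi'-\tanh'|\le C_0/\lambda.\tag{7}$$
This part of the network does not depend on the input, so $C_0$ is an absolute constant.

*Solving the equations.* Let $\xi(z)$ be the first $l$ coordinates of $a+\delta z$. Write $H(z)=H_0(z)+B\tanh\xi(z)$, with $H_0$ a rational polynomial map and $B$ a rational matrix. Choose an integer $C_1>2\delta C_0\|B\|$, and add $\theta$ with $P_\theta=w/C_1$. Then
$$0<\theta\le\min\{1,\lambda/C_1\},\qquad \theta=1+O(1/\lambda).$$
Next add vectors $z,h,k,v$ with
$$P_z=v,\qquad P_h=\rho\,\xi(z),\qquad P_k=\rho^2h,\qquad P_v=\rho\theta H_0(z)+\theta Bk-\rho z.$$
Use the colour classes $\{z,k\}$ and $\{h,v\}$. Eliminating $h$ and $k$ gives $\lambda P_v=\mu(\Phi(z)-z)$, where
$$\Phi(z)=\theta\big(H(z)+B(\psi-\tanh)(\xi(z))\big).$$
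By (7), the Lipschitz constant of $\Phi$ is at most $\theta(1/4+\delta C_0\|B\|/\lambda)<1$ for every admissible pair. The extension is therefore stable.

Since $\Phi=H+O(1/\lambda)$, Lemma 6 gives $z=H(z)+O(1/\lambda)$. Thus $z=z^*+O(1/\lambda)$ and $h_1\to\tanh\xi_1^*$.

*Testing for zero.* Add $\omega$ with $P_\omega=w\,g(a+\delta z)^2$. If $g$ vanishes at the certified point, then $\lambda P_\omega=O(1/\lambda)$. Otherwise $\lambda P_\omega\to\infty$. ∎

### 5.2. From Networks to Games

Trembles of size $\tau$ are much larger than the signals of size $1/\lambda$ used above. The three-player construction overcomes this by running the network at a much lower precision, which the players generate from the tremble itself.

**Lemma 8.** Suppose that a variable of a stable network tends to $x^*$ as $\lambda\to\infty$, uniformly in admissible $w$. From the network one can compute the two games below. Each has a set $Z\subseteq S^1$ such that, under the uniform prior, $\sigma^1(Z)\to(1+x^*)/2$ along all solutions of (1) as $t\to0$.

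(a) A rational three-player game, for which this holds for every $\varepsilon_0>0$ and every $\eta\in\Xi_{++}$.

(b) A rational symmetric two-player game, for which this holds for uniform $\eta$ and every $\varepsilon_0\ge0$. In this case (1) has exactly one solution for each $t$.

*Proof.* In both games a pure strategy is a vector of signs. A player's payoff is $\sum_js_jQ_j$, summed over that player's signs, where $Q_j$ depends only on the opponents' signs. The logistic response therefore makes the player's signs independent, with means $\tanh(\lambda\,\mathbb EQ_j)$. The set $Z$ consists of the strategies in which the sign representing the given variable is $+1$.

(b) Give each player $d$ copies of a sign for $w$ and for each network variable, where $d\ge1$ bounds the degrees of the $P_j$. For copies of $w$, put $Q=1$. For copies of $x_j$, obtain $Q$ from $P_j$ by replacing each power of a variable with a product of distinct copies of the opponent's corresponding sign.

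All copies of $w$ have mean $w=\tanh\lambda$. Let $x_j$ and $x_j'$ be the common means of the two players' copies of variable $j$. Nonconstant products of distinct signs have mean zero under the uniform tremble. For $t<1$, equation (1) is therefore equivalent to
$$x=\mathsf T(x'),\qquad x'=\mathsf T(x)$$
at the admissible pair $((1-\tau)\lambda,\tanh\lambda)$. By (6), the only solution is $x=x'=\bar x$. At $t=1$ the only solution is the prior.

(a) Each monomial of each $Q_j$ will contain at most one sign of each opponent. Denote the mean of a sign under $\pi_t(\sigma)$ by the name of that sign. Independence across players gives
$$x_j=(1-\tau)\tanh(\lambda Q_j(x))+\tau\eta_j,\qquad|\eta_j|<1,\tag{8}$$
where $\eta_j$ is the mean under the tremble. All estimates below hold for small $t$, uniformly over solutions. Note that $1/\lambda=o(\tau)$.

*Multiplication.* Give player 2 a sign $z$ and player 3 a sign $v$, with $Q_z=v$ and $Q_v=A-z$. Here $A$ is half a sign of player 1, or half its product with an earlier sign of player 2. We claim that
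$$z=A+O(\tau/\lambda).\tag{9}$$
If $\lambda(A-z)\ge1$, then (8) gives $v\ge1/2$ and hence $z>1/2\ge A$, a contradiction. The opposite inequality is excluded in the same way. Thus $|z|\le1/2+1/\lambda$. Equation (8) for $z$ gives $v=O(1/\lambda)$. Equation (8) for $v$ then gives $\tanh(\lambda(A-z))=O(\tau)$, proving (9).

By iteration, any monomial of degree $d\ge1$ in player 1's means equals $2^d$ times a mean of player 2, up to $O(\tau/\lambda)$. Given rational polynomials $R_j$ in player 1's means, we can therefore choose $Q_j$ affine in player 2's signs so that
$$x_j=\tanh(\lambda R_j(x))+O(\tau)\tag{10}$$
for every sign of player 1.

*A lower precision.* Give player 1 signs $w,z_0,\varrho$ with
$$Q_w=1,\qquad R_{z_0}=\varrho,\qquad R_\varrho=(1-z_0)^2-(1-w).$$
By (8), $1-w=\Theta(\tau)$.

If $\lambda R_\varrho\ge1$, then $\varrho\ge1/2$ and $1-z_0=O(\tau)$, which gives $R_\varrho<0$. If $\lambda R_\varrho\le-1$, then $\varrho\le-1/2$ and $z_0<0$, which gives $R_\varrho>0$. Both cases are impossible, so $|R_\varrho|<1/\lambda$ and $1-z_0=\Theta(\sqrt\tau)$.

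Put $\tilde\lambda=\lambda\varrho$. Equation (10) yields
$$1-\tanh\tilde\lambda=\Theta(\sqrt\tau),\qquad \tilde\lambda=\tfrac14\ln(1/\tau)+O(1).$$
In particular, $(\tilde\lambda,w)$ is admissible and $\tilde\lambda\to\infty$.

*Simulation.* Give player 1 a sign for each network variable, with $R_j=\varrho P_j(w,x)$. Then $x=\tanh(\tilde\lambda P(w,x))+O(\tau)$. Applying (6) with $x'=x$ gives
$$\|x-\bar x(\tilde\lambda,w)\|=O\big(\tau\ln^K(1/\tau)\big)\to0.$$
Means under $\sigma$ and $\pi_t(\sigma)$ differ by $O(\tau)$, so $\sigma^1(Z)$ has the stated limit. ∎

**Theorem 3.** Let $p\in(0,1)$ be a definable number, and use the uniform prior.

(a) There are a rational three-player game and a set $Z\subseteq S^1$ such that $\sigma^1(Z)\to p$ along all solutions of (1), for every $\varepsilon_0>0$ and every $\eta\in\Xi_{++}$.

(b) The same holds in a rational symmetric two-player game, for uniform $\eta$ and every $\varepsilon_0\ge0$. There, (1) has exactly one solution for each $t$.

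Conversely, if the data and $\eta$ are rational and $\sigma^1(Z)$ has a common limit along all solutions, that limit is a definable number.

*Proof.* The number $\ln(p/(1-p))$ is definable. By (F3), it is the first coordinate of a nonsingular zero of a square system of exponential polynomials. Hence some certified point has $\tanh\xi_1^*=2p-1$. Apply Lemmas 7 and 8 to $h_1$. The converse holds because (1) and the limit are expressed by formulas of $\mathbb R_{\exp}$ without parameters. ∎

For instance, $p=1/e$ shows that no choice of rational tremble extends Theorem 2(b) to all three-player games.

**Theorem 4.** The following are equivalent.

1. $T_{\exp}$ is decidable.
2. Some selection algorithm halts on all inputs, for any number of players.
3. Some selection algorithm for three-player games with uniform prior halts, for each game and accuracy, on at least one rational pair $(\varepsilon_0,\eta)$ with $\varepsilon_0>0$.
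4. For some fixed rational $\varepsilon_0\in[0,1)$, a selection algorithm halts on all symmetric two-player games, with uniform prior and tremble, for which (1) has exactly one solution at each $t$.

*Proof.* Assume 1. The solution set of (1) is definable without parameters. The assertion that given formulas partition it into cells is first-order, so a search finds such a partition by (F2). Join two cells when one meets the closure of the other. The components of this finite graph give the connected components of the solution set. We obtain a formula for the selected equilibria, and a search through rational profiles finds the required approximation. Thus 1 implies 2, and 2 clearly implies 3 and 4.

Assume 3 or 4, and let an exponential polynomial be given. Rewrite it as $g(\xi,\tanh\xi)$. Enumerate all certificates in the same variables. For each, use Lemmas 7 and 8 to build the appropriate game for $\omega$. Every selected equilibrium has $\sigma^1(Z)=1/2$ if $g$ vanishes at the certified point, and $\sigma^1(Z)=1$ otherwise.

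Run the selection algorithm on all these games in parallel, with accuracy $1/(10|S|)$. Under assumption 3, also run through all rational pairs $(\varepsilon_0,\eta)$ with $\varepsilon_0>0$. Accept when a run returns $\sigma^1(Z)<3/4$.

Acceptance implies that $g$ has a zero. Conversely, if $g$ has a zero, then it vanishes at a certified point by (F3), and some run accepts. The exponential polynomials with a real zero are thus effectively enumerable, and (F4) gives 1. ∎

The case $\varepsilon_0=0$ applies to the original selection of McKelvey and Palfrey, even when the QRE is unique at every precision.

## 6. A Modified Sequence-Form Path for Any Number of Players

Let $n_0$ be the number of nonempty action sequences of the players. For $\alpha\in\mathbb R^{n_0}$, let $\bar\alpha(s^i)$ be the sum of $\alpha(\varpi)$ over the sequences $\varpi$ prescribed by $s^i$. Hou et al. [5] add such a vector to the payoffs at a scale of order $1/\lambda(t)$, which amounts to a bounded reweighting of the prior. We use the larger scale $\beta(t)$:
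$$\sigma=L\Big(\lambda(t)\big(U(\pi_t(\sigma))+e^{-1/\sqrt t}\,\bar\alpha\big)\Big).\tag{11}$$

The added payoff is additive over sequences. For priors induced by behaviour strategies, the sequence-form reduction of [5] therefore applies without additional variables. In that system, with $c(t)=e^{1-1/t}$, the term $-c(t)(1-t)\alpha$ is replaced by $(1-c(t))e^{-1/\sqrt t}\alpha$.

**Theorem 5.** Let $\Gamma$ be any finite game with perfect recall. Suppose that its data and $\eta$ are rational and that $\varepsilon_0>0$. For every $\alpha$ in an open subset of $\mathbb R^{n_0}$ of full measure, the principal component of (11) is a smooth path. It converges, at rate $O(t^r)$ for some $r>0$, to a normal-form perfect equilibrium of $\Gamma$ that is algebraic over $\mathbb Q(\alpha)$. For rational $\alpha$ in this set, an algorithm computes that equilibrium exactly.

*Proof.* Take $\mathcal V=\mathcal C+\{\bar\alpha:\alpha\in\mathbb R^{n_0}\}$. The expected payoff of a pure strategy is a sum over the sequences it prescribes, so $U$ takes values in $\mathcal V$. Put $F_{t,\beta}=U\circ\pi_t+\beta\bar\alpha$.

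For fixed $t$ and $\beta>0$, the map $\alpha\mapsto\beta\bar\alpha$ is onto $\mathcal V/\mathcal C$. Lemma 2 and Fubini's theorem give (G1) for almost every $\alpha$.

Given $\dot\sigma$, choose a variation of $\alpha$ that cancels $F'\dot\sigma$ modulo $\mathcal C$. The derivative of $G$ along the joint variation is $\dot\sigma$. Transversality gives (G2) for almost every $\alpha$. Remove the closure of the exceptional set, which is null by (F2), and apply Lemmas 4 and 5. ∎

Equation (11) is a different selection rule from (1), so Theorem 5 is consistent with Theorem 4.

## 7. Conclusion

In rational two-player and polymatrix games, a generic tremble does more than enforce perfection. It reduces the limits of logistic QRE to an algebraic equilibrium problem and permits exact termination. With three players and a uniform prior, no tremble achieves this for all games, and computing the selection is equivalent to Tarski's exponential function problem. A generic payoff perturbation between the tremble scale and the temperature scale avoids the obstruction by changing the selection rule.

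Two questions remain open here. Our stopping rule uses quantifier elimination, and a practical version would need explicit bounds. We also do not know whether the computational obstruction persists when the prior itself is generic.

## Appendix A. The Separation of Scales in Lemma 3

Let $f(t,\beta)$ be the infimum of those $\Lambda\ge1$ for which the condition holds at every $\lambda\ge\Lambda$. It is semialgebraic on the set where it is finite. For each small $t$, it is finite for all small $\beta$.

The graph of $f(t,\cdot)$ lies in the zero set of a nonzero polynomial whose degree is bounded independently of $t$. The growth bound for semialgebraic functions [21, Proposition 2.6.1] therefore gives an integer $M_1$, independent of $t$, such that $f(t,\beta)<\beta^{-M_1}$ for small $\beta$.

Let $g(t)$ be the supremum of those $b\le1$ for which this inequality holds on $(0,b)$. The function $g$ is semialgebraic and positive for small $t$. Hence $g(t)>t^{M_2}$ for some $M_2$ and all small $t$. Any sufficiently large $M\ge M_1,M_2$ proves the first assertion.

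If $t\le(4M)^{-4}$, then
$$M\ln(1/t)\le4Mt^{-1/4}\le t^{-1/2},\qquad \ln\lambda(t)\ge t^{-1}-2\ge Mt^{-1/2}.$$
These inequalities give $\beta(t)\le t^M$ and $\lambda(t)\ge\beta(t)^{-M}$. ∎

## Appendix B. The Stability of the Extensions in Lemma 6

Fix the old variables at $\bar x$. Brouwer's theorem gives a solution of the new equations, which extends $\bar x$ to a fixed point of the whole network.

Given $x,x'$, let $e$ be the maximum on the right of (6). Call a quantity *small* if it is at most $(2+\lambda)^Ke$ for a $K$ that depends only on the network. By stability, the old coordinates of $x$ and $x'$ are at small distance from $\bar x$. The map $\mathsf T$ is $O(\lambda)$-Lipschitz, so replacing these coordinates by their fixed-point values introduces only small errors. This proves (a).

For (b), take the new coordinates of the first colour from $x$ and those of the second colour from $x'$. The resulting vector satisfies all new equations up to small errors. Eliminating $b_1,\dots,b_l,v$ in order shows that
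$$Y(z)=z-\tanh\big(\lambda\tanh(\mu(\Phi(z)-z))\big)$$
is small, while $Y(\bar z)=0$.

Choose $j$ with $|z_j-\bar z_j|=\|z-\bar z\|$, and suppose that $z_j\ge\bar z_j$. Since $\Phi$ is 1-Lipschitz,
$$\Phi_j(z)-z_j\le\Phi_j(\bar z)-\bar z_j.$$
Monotonicity of $\tanh$ gives $Y_j(z)\ge z_j-\bar z_j$. The other sign is symmetric, so $\|z-\bar z\|\le\|Y(z)\|$ is small. The errors in $b_1,\dots,b_l,v$ are then small in turn. Exchanging $x$ and $x'$ covers the remaining coordinates and proves (6).

At the fixed point,
$$\lambda v_j=\operatorname{artanh}z_j,\qquad \mu(\Phi_j(z)-z_j)=\operatorname{artanh}v_j.$$
This proves the assertion about signs, and hence $|z_j|\le|\Phi_j(z)|$. Under the additional hypotheses,
$$|v_j|\le\frac{\operatorname{artanh}(3/4)}{\lambda}<\frac1\lambda\le\frac12.$$
Therefore $|\Phi_j(z)-z_j|\le2|v_j|/\mu\le8/\lambda$. ∎
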